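# Every Exponent Between 1/2 and 2/3 Is a Minimax Rate of Bandit Control with Output Costs and Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the plant itself determines the difficulty of *online non-stochastic control with partial feedback*. The plant is linear, stable and known, and the inputs obey a fixed, sufficiently large bound. An oblivious adversary chooses the disturbances and convex Lipschitz costs of the output, and the learner sees only outputs and cost values. The rates familiar from bandit learning are $\sqrt T$ when switching is free and $T^{2/3}$ when it is costly.

We prove that every intermediate rate occurs. For each $\alpha\in(1/2,2/3)$ we construct a plant with five inputs and five outputs whose minimax regret against disturbance-response policies is $\widetilde\Theta(T^\alpha)$. For rational $\alpha$ the plant is finite-dimensional, with a finite, integer impulse response. For irrational $\alpha$ it is infinite-dimensional, with a summable impulse response. Intermediate rates also arise in simple mechanical models: a discretized two-axis damped oscillator has rate $T^{3/5}$ when its output is acceleration and $T^{4/7}$ when it is jerk. For all these plants, the minimax dynamic regret against a known number $S$ of policy segments is $\widetilde\Theta(S^{1-\alpha}T^\alpha)$ once $T/S$ exceeds a constant.

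**Keywords:** online non-stochastic control, partial feedback, minimax regret, dynamic regret, bandit convex optimization, transmission zeros

## 1 Introduction

A controller that observes only cost values must learn by trying different policies. The plant remembers earlier inputs, so moving from one policy to another is itself a control problem. This paper studies how much that problem contributes to regret.

The standard model of online non-stochastic control with partial feedback is
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+e_t, \tag{1.1}$$
where the disturbances $\xi_t,e_t$ are arbitrary and bounded. The learner observes $y_t$ and one value of an unknown convex cost. Yan, Zhao and Zhou (2023) reduce this problem to bandit convex optimization with a switching cost, obtaining $\widetilde O(T^{3/4})$ static regret and several dynamic regret bounds. They note that switching costs raise the bandit lower bound from $\sqrt T$ to $T^{2/3}$, and ask about the optimal rate.

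Their reduction treats all plants alike, up to constants. A particular plant may, however, allow much cheaper transitions than the reduction charges for. We therefore ask:

> *What can the minimax regret of a fixed linear plant be?*

Since a transition in a stable finite-dimensional plant has a bounded cost, one might expect only two answers: $\sqrt T$ if this cost can be avoided, and $T^{2/3}$ otherwise. We show that this is false when costs are charged on the output and the input is bounded. Table 1 lists the results.

**Table 1:** Minimax static regret for convex Lipschitz output costs and a fixed, sufficiently large input bound.

| Plant | Minimax regret | Result |
|---|---|---|
| Any nonzero stable finite-dimensional plant | between $\Omega(\sqrt T)$ and $\widetilde O(T^{2/3})$ | Proposition 1 |
| $G_\alpha$, rational $\alpha\in(\frac12,\frac23)$ (finite-dimensional) | $\widetilde\Theta(T^\alpha)$ | Theorem 3 |
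| $G_\alpha$, irrational $\alpha\in(\frac12,\frac23)$ (infinite-dimensional) | $\widetilde\Theta(T^\alpha)$ | Theorem 3 |
| $k$-th differences ($k\ge2$) of a square, stably invertible plant with at least two outputs | $\widetilde\Theta(T^{(k+1)/(2k+1)})$ | Theorem 4 |

The mechanism is a repeated zero on the unit circle. Near such a zero, a bounded actuator can invert the plant only approximately, and the approximation improves as transitions become slower. Changing policy every $N$ rounds then costs $N^{-p}$ per round, for an index $p$ determined by the plant. Balancing $TN^{-p}$ against the learning cost $\sqrt{TN}$ gives the exponent
$$\alpha=\frac{p+1}{2p+1}. \tag{1.2}$$

Our contributions are the following.

- We realize every index $p>1$, with upper and lower bounds that match up to logarithms. In particular, the exponents of finite-dimensional plants are dense in $[1/2,2/3]$, so no finite list of rates classifies these plants.
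- We give a black-box reduction to bandit convex optimization that permits slow transitions, even when they occupy a constant fraction of the rounds.
- We prove the lower bounds for every causal controller with bounded inputs, including controllers that leave the policy class.

Section 2 reviews earlier work and Section 3 gives the setup. Section 4 presents the method and the theorems, Section 5 gives examples, and Section 6 concludes. Filter estimates are in Appendix A, proofs in Appendix B, and the cited bandit guarantee in Appendix C.

## 2 Related Work

**Online Non-stochastic Control.** Agarwal et al. (2019) introduced the problem, and Simchowitz et al. (2020) developed the policy class that we use for partial observations. Gradu et al. (2020) and Cassel and Koren (2020) obtained $\widetilde O(T^{3/4})$ regret with bandit feedback and convex Lipschitz costs. Yan et al. (2023), our starting point, combined the two kinds of partial feedback and studied dynamic regret. Regret $\widetilde O(\sqrt T)$ is attainable for strongly convex quadratic costs (Sun et al., 2023; Suggala et al., 2024) and for strongly convex smooth costs (Sun and Lu, 2024).

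In these works the exponent changes with the cost class. We fix the cost class and vary the plant. Our controller tracks simulated policy trajectories, an approach that Xu (2026) develops for revealed cost functions. Approximate inversion of plants is classical (Zames, 1981).

**Minimax Rates under Partial Feedback.** Bandit convex optimization admits $\widetilde O(\sqrt T)$ regret (Bubeck et al., 2017; Lattimore, 2020), and mini-batching converts this to $\widetilde O(T^{2/3})$ under bounded memory (Arora et al., 2012). Dekel et al. (2014) proved the $\widetilde\Omega(T^{2/3})$ lower bound for bandits with switching costs. Our lower bound uses their multi-scale random walk.

Finite partial monitoring games (Bartók et al., 2014) and feedback graphs (Alon et al., 2015) have no exponent strictly between $1/2$ and $2/3$. Lattimore (2022) showed that infinite partial monitoring games realize every exponent in $[1/2,1]$. Our construction keeps ordinary bandit feedback and obtains the intermediate exponents from linear dynamics. We know of no published plant with an intermediate minimax exponent for convex Lipschitz costs.

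## 3 Preliminaries

### 3.1 Problem Setup

Let $q$ be the delay operator, $(qu)_t=u_{t-1}$, and let $\Delta=1-q$. Inputs and disturbances vanish for $t\le0$. We describe a plant by its Markov operator $G=\sum_{i\ge1}G^{[i]}q^i$:
$$y_t=y_t^{\rm nat}+z_t,\qquad z=Gu .$$
Here $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$, and $y^{\rm nat}$ is the output under zero input. System (1.1) has $G^{[i]}=CA^{i-1}B$, and taking $\xi=0$ realizes any sequence $y^{\rm nat}=e$. The learner knows $G$, so it can recover $y^{\rm nat}_t$ from $y_t$.

In round $t$ the learner observes $y_t$, chooses $u_t$ with $\|u_t\|\le U$, and then observes the number $c_t(y_t)$.

A *disturbance-response policy* with fixed memory $m\ge1$ plays
$$u_t^M=\sum_{i=0}^{m-1}M^{[i]}y^{\rm nat}_{t-i},\qquad M\in\mathcal M=\{M:\|M\|_{\rm F}\le1\}.$$
Its controlled output $z^M=Gu^M$ is linear in $M$.

A comparator sequence $M^\star_{1:T}$ plays $u_t^{M_t^\star}$ in round $t$ and produces outputs $y_t^\star$. Define
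$$\mathcal R(T,S)=\inf_{\rm learner}\ \sup\ \mathbb E\sum_{t=1}^T\big(c_t(y_t)-c_t(y_t^\star)\big).$$
The supremum is over disturbances, costs, and comparator sequences with at most $S$ constant segments, all fixed in advance. The learner knows $T$ and $S$. Static regret is the case $S=1$. A plant has *minimax exponent* $\alpha$ if $\mathcal R(T,1)=\widetilde\Theta(T^\alpha)$ for every sufficiently large fixed $U$.

### 3.2 Assumptions

**Assumption 1 (Stability and boundedness).** We have $\sum_i i\|G^{[i]}\|<\infty$ and $\|y_t^{\rm nat}\|\le1$.

**Assumption 2 (Costs).** Each $c_t:\mathbb R^{d_y}\to\mathbb R$ is convex and $1$-Lipschitz, with $|c_t(0)|\le1$.

Both assumptions are in force throughout. The summability condition holds for (1.1) whenever $A$ has spectral radius below one. Yan et al. (2023) also let costs depend on $u_t$, whereas we constrain the input and charge the output.

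Constants in $O(\cdot)$ and $\lesssim$ may depend on the plant, $m$ and $U$, but not on $T$, $S$ or the time scale $N$ below. A tilde also hides powers of $\log T$.

## 4 Our Method

We isolate two properties of a plant. *Tracking* bounds the cost of slow policy changes from above, and *rigidity* bounds the cost of exploration from below. We then construct plants for which the two agree.

### 4.1 Reduction to Online Learning

Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A path $(M_t)_{t\in\mathbb Z}$ in $\mathcal M$ is *$N$-smooth* if
$$\|(\Delta^iM)_t\|_{\rm F}\le 2\|\Psi^{(i)}\|_\infty(4/N)^i\qquad\text{for all }t\text{ and all }i\ge1 .$$
Its *target output* is $\zeta_t=z_t^{M_t}$, the output that $M_t$ would give had it been used from the start.

**Definition 1 (Tracking).** A plant *tracks with index $p$* if there are constants $U_0,h$ such that, for every large $N$, some polynomial filter $\Phi(q)$ of degree at most $N/4$ has the following property. For every disturbance sequence and every $N$-smooth path announced $h$ rounds ahead, a causal controller with $\|u_t\|\le U_0$ produces
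$$z=\Phi\zeta,\qquad \sup_t\|z_t-\zeta_t\|\lesssim N^{-p}.$$

For such a plant, define the convex losses
$$f_t(M)=c_t\big(y_t^{\rm nat}+(\Phi z^M)_t\big)\quad(1\le t\le T),$$
and put $f_t=0$ otherwise. They do not depend on the learner. If the path equals $M$ on $[t-N/4,t]$, the observed cost in round $t$ is exactly $f_t(M)$.

### 4.2 Base and Meta Algorithms

The base learners are copies of the bandit algorithm in Lemma 5. The difficulty is that a policy incurs cost while it is being faded in or out, but its loss can be observed only while it is held fixed. We resolve this by deploying each policy at random times with geometric tails.

Let $N$ be a multiple of four, $R=\lceil\log_2T\rceil$, and $I_i=\{(i-1)N+1,\dots,iN\}$ for $i\in\mathbb Z$. For each slot $I_i$, independently draw a fair bit $\beta_i$, a uniform time in $I_i$, and an *owner* $J_i$ with
$$\Pr(J_i=j)\propto2^{-|j-i|}\mathbf 1\{|j-i|\le R\}.$$
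Slot $i$ is *active* if $\beta_i=1$ and $\beta_{i-1}=0$, a spacing device taken from Cassel and Koren (2020). Its *anchor* $s_i$ is the uniform time if it is active, and $(i-\frac12)N$ otherwise. Consecutive anchors are at least $N/2$ apart. Set
$$\kappa_i(t)=\Psi\Big(\frac{4(t-s_{i-1})}N\Big)-\Psi\Big(\frac{4(t-s_i)}N\Big),\qquad \theta_j(t)=\sum_{i:J_i=j}\kappa_i(t).$$
Let $\bar\theta_j(t)=\mathbb E\theta_j(t)$. For $t\in I_i$, let $\pi_j(t)=\Pr(J_i=j)/(4N)$, the probability that $t$ is an active anchor owned by $j$.

**Algorithm 1.** Run $2R+4$ independent base learners. Assign the indices $-R-1\le j\le\lceil T/N\rceil+R+2$ to them cyclically, and put $X_j=0$ for other $j$.

1. For index $j$, its base learner proposes $X_j\in\mathcal M$.
2. Track the path $M_t=\sum_j\theta_j(t)X_j$ as in Definition 1.
3. After slot $j+R$, give that base learner the value $\widehat F_j(X_j)$, where
$$\widehat F_j(M)=\sum_{i\text{ active}:\,J_i=j}\frac{\bar\theta_j(s_i)}{\pi_j(s_i)}\,f_{s_i}(M).$$

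**Theorem 1.** *Suppose the plant tracks with index $p\ge1$, $U\ge U_0$, and $T/S$ is sufficiently large. With $N\asymp(T/S)^{1/(2p+1)}$, Algorithm 1 has expected regret $\widetilde O(S^{1-\alpha}T^\alpha)$, where $\alpha$ is given by (1.2).*

### 4.3 Matching Lower Bound

A *test* consists of a random reference input $w$, its output $\bar z=Gw$, times $t_1<\dots<t_n\le T$, and vectors $\chi_j$ with $\langle\chi_j,\bar z_{t_j}\rangle=1$. We require $\|w_t\|,\|\chi_j\|\lesssim1$ and $\mathbb En\gtrsim T$. Whether $t$ is a test time, and its vector, must be determined by $w_{\le t}$.

An input is *admissible* if $\|u_t\|\le U$ and $u_t$ is a function of $w_{\le t}$ and a random seed independent of $w$. For its output $z=Gu$, define
$$\varphi_j=\langle\chi_j,z_{t_j}\rangle,\qquad \delta_t=\operatorname{dist}(z_t,\mathbb R\bar z_t),\qquad \mathcal D=\sum_{t=1}^T\delta_t,$$
$$V(\varphi)=\max_{j_0<j_1<\cdots}\ \sum_l(\varphi_{j_{l+1}}-\varphi_{j_l})^2 .$$
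Thus $\varphi_j$ records which multiple of the reference is being played, $V$ measures exploration, and $\mathcal D$ measures departure from the multiples of the reference.

**Definition 2 (Rigidity).** A plant is *rigid with index $p$* if, for every large integer $N$ and every $T\ge N^{2p+1}$, there is a test such that all admissible inputs satisfy
$$\mathbb EV(\varphi)\lesssim T/N+N^{p-1}\mathbb E\mathcal D. \tag{4.1}$$

**Theorem 2.** *Suppose a plant with $d_u=d_y$ is rigid with index $p\ge1$. For fixed $U$ and sufficiently large $T/S$,*
$$\mathcal R(T,S)\gtrsim\frac{S^{1-\alpha}T^\alpha}{\log^{3/2}(T/S)},\qquad \alpha=\frac{p+1}{2p+1}.$$

### 4.4 Back to Online Non-stochastic Control

Fix $\alpha\in(1/2,2/3)$ and put
$$p=\frac{1-\alpha}{2\alpha-1}>1,\qquad k=\lceil p\rceil .$$
Choose an integer $a\ge2k+1$ such that $\mu=(a-1)/(p-1)\ge2$. If $\alpha$ is rational, choose it so that $\mu$ is an integer. Let
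$$b=a-1+\mu=p\mu .$$
Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, and define the plant $G_\alpha$ by
$$z^{(1)}=q^{k+2}u^{(1)},\qquad z^{(2)}=q^{k+2}\big(\Delta^au^{(1)}+\Delta^bu^{(2)}\big),\qquad z^{(3)}=q\Delta^ku^{(3)}. \tag{4.2}$$
For rational $\alpha$ this is a polynomial matrix with integer coefficients, so it has the form (1.1) with nilpotent $A$. For irrational $\alpha$, $\Delta^b$ is the binomial series. Its coefficients are $O(i^{-1-b})$, so Assumption 1 holds.

We also consider *difference plants*
$$G=q\Delta^kG_0,\qquad k\in\{2,3,\dots\},\quad d_u=d_y\ge2, \tag{4.3}$$
where both $G_0$ and $G_0^{-1}$ are causal, stable and rational.

**Lemma 1.** *The plant $G_\alpha$ tracks with index $p$, and every plant (4.3) tracks with index $k$.*

**Lemma 2.** *The plant $G_\alpha$ is rigid with index $p$, and every plant (4.3) is rigid with index $k$.*

Combining these lemmas with Theorems 1 and 2 gives the main results.

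**Theorem 3.** *For every $\alpha\in(1/2,2/3)$, every sufficiently large fixed $U$, and all sufficiently large $T/S$, the plant $G_\alpha$ satisfies*
$$\mathcal R(T,S)=\widetilde\Theta(S^{1-\alpha}T^\alpha).$$

**Theorem 4.** *Under the same conditions on $U$ and $T/S$, every difference plant (4.3) satisfies*
$$\mathcal R(T,S)=\widetilde\Theta\big(S^{k/(2k+1)}\,T^{(k+1)/(2k+1)}\big).$$

Standard arguments show that the interval cannot be enlarged for finite-dimensional plants.

**Proposition 1.** *Every stable plant (1.1) with $G\ne0$ satisfies $\Omega(\sqrt T)\le\mathcal R(T,1)\le\widetilde O(T^{2/3})$ for sufficiently large fixed $U$.*

**Corollary 1.** *The minimax exponents of nonzero stable finite-dimensional plants lie in $[1/2,2/3]$ and include every rational number in its interior.*

**Remark 1.** The first two channels of (4.2) set the price of slow exploration. At frequency $N^{-1/\mu}$, the input $u^{(2)}$ has gain of order $N^{-p}$, just enough to correct a transition lasting $N$ rounds. The third channel makes fast exploration costly. It reacts sooner than the others, so the learner must commit to a multiple of the reference before seeing the disturbance that this channel has to follow.

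## 5 Examples

**A damped oscillator.** Let a position $r_t\in\mathbb R^2$ obey
$$(\Delta^2+D_0\Delta+K_0)\,r=qu,$$
with symmetric positive definite damping $D_0$ and stiffness $K_0$. The roots of $\det(s^2I+sD_0+K_0)$ have negative real part. Hence $G_0=(\Delta^2+D_0\Delta+K_0)^{-1}$ is stable, and its inverse is a polynomial. By Theorem 4, the minimax exponent is $3/5$ when the output is the acceleration $\Delta^2r$, and $4/7$ when it is the jerk $\Delta^3r$.

**An exponent above 3/5.** For $\alpha=5/8$ we may take $k=2$, $a=5$ and $b=12$. The plant
$$z^{(1)}=q^4u^{(1)},\qquad z^{(2)}=q^4(\Delta^5u^{(1)}+\Delta^{12}u^{(2)}),\qquad z^{(3)}=q\Delta^2u^{(3)}$$
therefore has minimax regret $\widetilde\Theta(T^{5/8})$.

## 6 Conclusion

With convex Lipschitz output costs and bounded inputs, the linear dynamics alone can produce any regret exponent between $1/2$ and $2/3$. Finite-dimensional dynamics suffice for every rational exponent in the open interval.

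The constructions use zeros exactly on the unit circle. This is nongeneric, although it is structural for outputs such as acceleration. The input bound is essential, since unbounded inputs would invert these plants exactly.

We do not determine the exponent of every plant. In particular, our results do not cover the case $k=1$ of (4.3), and we do not know whether a finite-dimensional plant can have an irrational exponent. Unknown plants and tight bounds in terms of path length are further questions.

## Appendix A. Preliminaries

For a scalar filter $F=\sum_iF_iq^i$, write $\|F\|_1=\sum_i|F_i|$. This norm is submultiplicative and bounds the action of $F$ on $\ell_1$ and $\ell_\infty$.

For $0<\gamma<1$, the binomial series gives
$$\Delta^\gamma=\sum_{i\ge1}b_i(1-q^i),\qquad 0<b_i\lesssim i^{-1-\gamma},\quad \sum_ib_i=1. \tag{A.1}$$
Consequently, for $\tau\ge1$,
$$\|F\|_1\lesssim E,\quad\|\Delta F\|_1\lesssim E/\tau\quad\Longrightarrow\quad\|\Delta^\gamma F\|_1\lesssim E\sum_ii^{-1-\gamma}\min(1,i/\tau)\lesssim E\tau^{-\gamma}. \tag{A.2}$$

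**Lemma 3 (Product rule).** *For a scalar sequence $\theta$, a signal $w$, and an integer $n\ge0$,*
$$\theta\,\Delta^nw=\sum_{i=0}^n(-1)^i\binom ni\Delta^{n-i}\big[(\Delta^i\theta)(q^iw)\big].$$

**Proof** Iterate the identity $\theta\Delta w=\Delta(\theta w)-(\Delta\theta)(qw)$. ∎

Call a signal *$(b,\tau)$-flat* if it is a sum of $O(1)$ terms $\Delta^lv$, with fixed real exponents $0\le l\le b$ and $\|v\|_\infty\lesssim\tau^{l-b}$.

**Lemma 4 (Approximate inverse).** *Let $b\ge1$ be real, let $\tau\ge1$ be an integer, and put $n=\lfloor b\rfloor+1$. There are a causal filter $H$ and a polynomial $\rho$ of degree at most $n^2\tau$ with $\Delta^bH=1-\rho$, such that every $(b,\tau)$-flat signal $x$ satisfies*
$$\|Hx\|_\infty\lesssim1,\qquad\|\rho x\|_\infty\lesssim\tau^{-b}.$$

**Proof** Set
$$L=\frac1\tau\sum_{i=0}^{\tau-1}q^i,\qquad W=\frac{1-L^n}{\Delta},\qquad H=W^n\Delta^{n-b},\qquad\rho=1-(1-L^n)^n .$$
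Then $\Delta^bH=1-\rho$.

The coefficients of $W$ are the tail probabilities of the distribution with generating function $L^n$. Thus $\|W\|_1\le n\tau$ and $\|\Delta W\|_1\le2$. Also $\|\Delta L\|_1\le2/\tau$ and $\rho=L^n\sum_{i=0}^{n-1}(1-L^n)^i$. For integers $0\le l\le n$ it follows that
$$\|W^n\Delta^l\|_1\lesssim\tau^{n-l},\qquad\|\rho\Delta^l\|_1\lesssim\tau^{-l}.$$
By (A.2), these bounds hold for each real $l\in[0,n]$. In particular, $\|H\Delta^l\|_1\lesssim\tau^{b-l}$ for $0\le l\le b$. Apply the bounds to each term of $x$. ∎

## Appendix B. Analysis

### B.1 Proof of Theorem 1

**The algorithm is well defined.** The functions $\kappa_i$ are nonnegative and sum to one. Each equals one on $[s_i-N/4,s_i]$ and vanishes outside $I_{i-1}\cup I_i\cup I_{i+1}$. The transitions do not overlap, so the path is $N$-smooth, and the cost observed at $s_i$ is $f_{s_i}(X_{J_i})$. Hence $\widehat F_j(X_j)$ is observable.

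The preceding index of the same base learner is $j-2R-4$. Its feedback uses only slots up to $j-R-4$. When $N\ge h$, the proposal $X_j$ is not needed before slot $j-R-2$, so it is available in time. Moreover, $\theta_j$ and $\widehat F_j$ use only the random draws of slots $j-R-2$ and later. Therefore $X_j$ is independent of $(\theta_j,\widehat F_j)$.

**The weights are bounded.** Let $t\in I_i$. Then
$$\bar\theta_j(t)\le\sum_{|i'-i|\le1}\Pr(J_{i'}=j).$$
This is at most $5\Pr(J_i=j)=20N\pi_j(t)$ when $|j-i|\le R$. Its sum over $|j-i|>R$ is at most $2\cdot2^{-R}\le2/T$.

Constant paths are $N$-smooth, so
$$|f_t(M)-c_t(y_t^{\rm nat}+z_t^M)|\lesssim N^{-p}\qquad(M\in\mathcal M). \tag{B.1}$$
For the same reason the linear map $M\mapsto(\Phi z^M)_t$ has norm $O(1)$, so $f_t$ is $O(1)$-bounded and $O(1)$-Lipschitz on $\mathcal M$. Thus $\widehat F_j$ is convex, with magnitude and Lipschitz constant $O(NR)$, and
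$$\mathbb E\widehat F_j(M)=\sum_{|i-j|\le R}\ \sum_{t\in I_i}\bar\theta_j(t)f_t(M). \tag{B.2}$$

**Regret.** Tracking, convexity and (B.1) give $c_t(y_t)\le\sum_j\theta_j(t)f_t(X_j)+O(N^{-p})$. By independence and (B.2),
$$\mathbb E\sum_tc_t(y_t)\le\mathbb E\sum_j\widehat F_j(X_j)+O(1+TN^{-p}).$$

Let $X_j^\star$ be the comparator's parameter at the time in $[1,T]$ nearest to $jN$. Conditional on the schedule, each base learner faces an oblivious sequence $\widehat F_j$. Apply Lemma 5 to each learner, after dividing its losses by $O(NR)$:
$$\mathbb E\sum_j\big(\widehat F_j(X_j)-\widehat F_j(X_j^\star)\big)\le\widetilde O(\sqrt{STN}).$$

Except for $O(SNR)$ times $t$, every $j$ with $\bar\theta_j(t)>0$ has $X_j^\star=M_t^\star$. By Assumption 1, each comparator switch creates a transient of total size $O(1)$, so
$$\sum_t\|y_t^\star-y_t^{\rm nat}-z_t^{M_t^\star}\|\lesssim S. \tag{B.3}$$
Equations (B.1)–(B.3) give
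$$\sum_j\mathbb E\widehat F_j(X_j^\star)\le\sum_tc_t(y_t^\star)+O(SNR+TN^{-p}).$$
Since $SN\le T$, the regret is $\widetilde O(\sqrt{STN})+O(TN^{-p})$. The stated choice of $N$ finishes the proof. ∎

### B.2 Proof of Theorem 2

**The instance.** Let $N=\lfloor(T/S)^{1/(2p+1)}\rfloor$ and $n_0=\lceil T/S\rceil$. Put
$$\varepsilon=c\,N^{-p}\log^{-3/2}n_0$$
for a small constant $c>0$. Take a test from Definition 2. Rescaling $w$ and the $\chi_j$ by constants, assume $\|w_t\|\le d_u^{-1/2}$, and set $y_t^{\rm nat}=\sqrt{d_u}\,w_t$. The policies $M^{[0]}=\pm I/\sqrt{d_u}$ then play $\pm w_t$.

Split the test indices into at most $S$ consecutive groups of size $n_0$, the last possibly shorter. Give each group $g$ an independent uniform sign $\sigma_g$ and an independent multi-scale random walk, defined as follows. Number the indices within a group from one, and let $j^-$ be $j$ minus the largest power of two dividing $j$. Set
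$$Z_0=0,\qquad Z_j=Z_{j^-}+\mathcal N(0,\varsigma^2),\qquad\varsigma=\frac1{10\log_2n_0},$$
with independent increments. Each $Z_j$ sums at most $\log_2n_0+1$ increments. A Gaussian tail bound shows that the walk leaves $[-\frac12,\frac12]$ with probability at most $n_0^{-2}$.

Write $z=y-y_t^{\rm nat}$. The cost in round $t$ is $\kappa\operatorname{dist}(z,\mathbb R\bar z_t)$. At a test time $t_j$ in group $g$, add
$$\kappa\big[\varepsilon\sigma_g\langle\chi_j,z\rangle+(|\langle\chi_j,z\rangle|-1)_+\big]+\operatorname{clip}_{[-1/2,1/2]}(Z_j).$$
A small constant $\kappa>0$ ensures Assumption 2. Every learner generates an admissible input, with the signs and walks included in the seed.

The comparator plays $-\sigma_gw_t$ from the first test time of group $g$ until the next group begins. It also plays $-\sigma_1w_t$ before the first test time. Since
$$\varepsilon(1+\sigma\varphi)+(|\varphi|-1)_+\ge\varepsilon\mathbf 1\{\sigma\varphi\ge0\},$$
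equation (B.3) gives
$$\mathbb E[\text{regret}]\ge\kappa\,\mathbb E\mathcal D+\kappa\varepsilon\,\mathbb E\#\{j:\sigma_{g(j)}\varphi_j\ge0\}-O(S). \tag{B.4}$$
For large $T/S$, the quantity $\varepsilon T$ dominates $S$ and has the order claimed in the theorem. It therefore suffices to treat the case $\mathbb E\mathcal D\le\varepsilon T$. In that case (4.1) gives $\mathbb EV(\varphi)\lesssim T/N$.

**Information.** Fix $g$, and temporarily leave its walk unclipped. Consider the joint law of $w$, the learner's seed, the other groups' signs and walks, and the observed costs, given $\sigma_g=+1$ or $\sigma_g=-1$.

Conditional on the past, the observation at a test index $j$ of group $g$ is Gaussian with variance $\varsigma^2$. Its means under the two signs differ by $2\kappa\varepsilon(\varphi_j-\varphi_{j^-})$, where $\varphi_0=0$ within each group. All other observations are the same functions of the past under both signs. By the chain rule, the average of the two directed KL divergences is
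$$K_g=\frac{2\kappa^2\varepsilon^2}{\varsigma^2}\,\mathbb E\sum_{j\in g}(\varphi_j-\varphi_{j^-})^2 .$$
Restoring the clipping changes each law by at most $n_0^{-2}$ in total variation. It changes the displayed expectation by $O(1)$, since $|\varphi_j|\lesssim1$.

For each of the $O(\log n_0)$ values of $j-j^-$, the intervals $[j^-,j]$ with $j^-\ne0$ are disjoint, also across groups. At most one further term per group has $j^-=0$. Hence
$$\sum_gK_g\lesssim\varepsilon^2\log^3n_0\,\big(\mathbb EV(\varphi)+S\big)\lesssim c^2TN^{-2p-1}\lesssim c^2S .$$
Let $d_g$ be the total variation distance between the two actual laws. Pinsker's inequality and Cauchy–Schwarz give $\sum_gd_g\lesssim(c+n_0^{-2})S$. Therefore
$$\mathbb E\#\{j:\sigma_{g(j)}\varphi_j\ge0\}\ge\frac12\Big(\mathbb En-n_0\sum_gd_g\Big)\gtrsim T$$
when $c$ is small and $n_0$ is large. Substitute this in (B.4). Some deterministic instance has regret at least the resulting average. ∎

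### B.3 Proof of Lemma 1

Expand $M_t$ in coordinates. The target becomes a sum of $O(1)$ signals $\theta\cdot Gw$, where $\|w\|_\infty\lesssim1$ and $\|\Delta^i\theta\|_\infty\lesssim N^{-i}$. Our controllers are linear in the target, so it suffices to bound one such signal $\zeta$.

**Difference plants.** Here $\zeta=\theta\Delta^k(qG_0w)$. By Lemma 3, it is $(k,\tau)$-flat for $\tau=\lfloor N/(4(k+1)^2)\rfloor$. Take $H,\rho$ from Lemma 4 and play
$$u_t=(G_0^{-1}H\zeta)_{t+1}.$$
This is causal because $\zeta_{t+1}$ is known in round $t$. The input is bounded, and $z=(1-\rho)\zeta$ has error $O(N^{-k})$. The degree of $\rho$ is at most $N/4$.

**The plant $G_\alpha$.** Treat the third channel as above. Its error is $O(N^{-k})\le O(N^{-p})$.

For the other channels, put $\tau=\lfloor N^{1/\mu}\rfloor$ and $\hat w=q^{k+2}w$. We claim that
$$x:=\zeta^{(2)}-\Delta^a\zeta^{(1)}=\big[\theta\Delta^a\hat w^{(1)}-\Delta^a(\theta\hat w^{(1)})\big]+\theta\Delta^b\hat w^{(2)}$$
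is $(b,\tau)$-flat.

By Lemma 3, the bracket is a sum of terms $\Delta^{a-i}v_i$ with $1\le i\le a$ and
$$\|v_i\|_\infty\lesssim N^{-i}\le\tau^{-\mu i}\le\tau^{1-i-\mu}=\tau^{(a-i)-b}.$$

For the remaining term, write $b=r+\gamma$ with $r=\lfloor b\rfloor$. Apply Lemma 3 with exponent $r$ to the bounded signal $\Delta^\gamma\hat w^{(2)}$. The terms with $i\ge1$ are flat because $N^{-i}\le\tau^{-2i}\le\tau^{(r-i)-b}$. The term with $i=0$ equals
$$\Delta^b(\theta\hat w^{(2)})+\Delta^r\big[\theta\Delta^\gamma\hat w^{(2)}-\Delta^\gamma(\theta\hat w^{(2)})\big].$$
This last bracket vanishes if $\gamma=0$. Otherwise (A.1) bounds it by a constant times $\sum_ii^{-1-\gamma}\min(1,i/N)\lesssim N^{-\gamma}\le\tau^{r-b}$. This proves the claim.

Take $H,\rho$ from Lemma 4 for $(b,\tau)$ and play
$$u_t^{(1)}=\zeta^{(1)}_{t+k+2},\qquad u_t^{(2)}=(Hx)_{t+k+2}.$$
These inputs are bounded. They are causal with $h=k+2$, because the first two target channels at time $t+k+2$ use disturbances only up to time $t$. The outputs are
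$$z^{(1)}=\zeta^{(1)},\qquad z^{(2)}=\zeta^{(2)}-\rho\big(\zeta^{(2)}-\Delta^a\zeta^{(1)}\big).$$
The error is $O(\tau^{-b})=O(N^{-p})$. The filter has degree $O(\tau)=O(\sqrt N)$, which is at most $N/4$ for large $N$. ∎

### B.4 Proof of Lemma 2 for $G_\alpha$

Put $\tau=N^{1/\mu}$ and $\omega=1/\tau$. Let $\eta_1,\dots,\eta_T$ be independent uniform signs, extended by zero. For $1\le t\le T$ use the reference
$$w_t=\big(e^{\mathrm i\omega(t+k+2)},\ 0,\ \eta_t\big).$$
For $a+k+2<t\le T$, its output is
$$\bar z_t=\big(e^{\mathrm i\omega t},\ \lambda e^{\mathrm i\omega t},\ (q\Delta^k\eta)_t\big),\qquad\lambda=(1-e^{-\mathrm i\omega})^a .$$
All these times are test times, with readout $\varphi_t=\operatorname{Re}(e^{-\mathrm i\omega t}z_t^{(1)})$.

Extend an admissible input by zero after $T$, and define $\varphi_t$ by this formula on all of $\mathbb Z$. It is bounded and finitely supported. Define $r$ on $\mathbb Z$ by
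$$z_t=\varphi_t\big(e^{\mathrm i\omega t},\ \lambda e^{\mathrm i\omega t},\ (q\Delta^k\eta)_t\big)+r_t. \tag{B.5}$$
At test times $\|r_t\|\lesssim\delta_t$. The other times contribute $O(1)$ in total, by Assumption 1. Hence
$$\|r\|_\infty\lesssim1,\qquad\|r\|_1\lesssim1+\mathcal D .$$

**Step 1: fast changes.** We show that
$$\mathbb E\|\Delta^k\varphi\|_2^2\lesssim1+\mathbb E\mathcal D. \tag{B.6}$$
The third coordinate of (B.5) reads $q\Delta^ku^{(3)}=\varphi\,\Delta^k(q\eta)+r^{(3)}$. Expand the product using Lemma 3. The left side, and every term of the expansion except the last, is the first difference of a bounded signal. Thus there is a bounded signal $Y$ with
$$(\Delta Y)_t=m_t+(-1)^kr_t^{(3)},\qquad m_t=(\Delta^k\varphi)_t\,\eta_{t-k-1}.$$
Let $\mathcal F_t$ be generated by the seed and $\eta_{\le t}$. The signal $Y_t$ is built from $u^{(3)}_{\le t-1}$, $\varphi_{\le t}$ and $\eta_{\le t-1}$, so it is $\mathcal F_{t-1}$-measurable. The delay in the first channel makes $\varphi_t$ measurable with respect to $\mathcal F_{t-k-2}$.

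Set $Y'_t=Y_t+m_{t+1}+\dots+m_{t+k}$. This signal is bounded, and
$$(\Delta Y')_t=(\Delta^k\varphi)_{t+k}\,\eta_{t-1}+(-1)^kr_t^{(3)}.$$
Both $Y'_{t-1}$ and $(\Delta^k\varphi)_{t+k}$ are $\mathcal F_{t-2}$-measurable, so their product with $\eta_{t-1}$ has mean zero. Summing
$$(\Delta Y')_t^2=(Y'_t)^2-(Y'_{t-1})^2-2Y'_{t-1}(\Delta Y')_t$$
over $2\le t\le T+1$ gives $\mathbb E\sum_t(\Delta Y')_t^2\lesssim1+\mathbb E\|r\|_1$.

On this range, $(\Delta^k\varphi)_{t+k}^2\le2(\Delta Y')_t^2+2(r_t^{(3)})^2$. Only $O(1)$ other entries of $\Delta^k\varphi$ can be nonzero. This proves (B.6).

**Step 2: slow changes.** The plant satisfies $z^{(2)}-\Delta^az^{(1)}=\Delta^bq^{k+2}u^{(2)}$. Substitute (B.5) and multiply by $e^{-\mathrm i\omega t}$. With $\Delta_\omega=1-e^{-\mathrm i\omega}q$, we obtain
$$(\Delta_\omega^a-\lambda)\varphi=\Delta_\omega^bv+r',\qquad\|v\|_\infty\le U,\quad\|r'\|_1\lesssim1+\mathcal D. \tag{B.7}$$
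All these signals are summable, so we may use Fourier symbols, with $q=e^{-\mathrm i\nu}$ and $|\nu|\le\pi$.

We need one elementary estimate. If $F$ is supported in $[-\frac12,\frac12]$ and has $C^2$ norm $O(1)$, then the filter with symbol $F(\tau\nu)$ has $\ell_1$ norm $O(1)$. Indeed, direct integration and two integrations by parts bound its $t$-th coefficient by $O(\tau^{-1}\min(1,\tau^2/t^2))$.

Fix a smooth even function $\psi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Let $\bar\varphi$ be $\varphi$ filtered by $\psi(\tau\nu)$. Then $\|\bar\varphi\|_\infty\lesssim1$.

The symbol of $\Delta_\omega$ is $g(\nu)=1-e^{-\mathrm i(\nu+\omega)}$, and $\lambda=g(0)^a$. Define
$$Q(\nu)=\psi(\tau\nu)\,\frac{1-e^{-\mathrm i\nu}}{g(\nu)^a-g(0)^a}.$$
As $\tau\to\infty$, the entire functions $\tau g(x/\tau)$ converge locally uniformly to $\mathrm i(1+x)$. Consequently, with all derivatives on $|x|\le\frac12$,
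$$\frac{\tau^a\big(g(x/\tau)^a-g(0)^a\big)}x\longrightarrow\mathrm i^a\sum_{l=0}^{a-1}(1+x)^l .$$
Both limits are bounded away from zero on this interval. Therefore the functions
$$x\mapsto\tau^{1-a}Q(x/\tau),\qquad x\mapsto\tau^{b+1-a}\,(Qg^b)(x/\tau)$$
have uniformly bounded $C^2$ norms. The elementary estimate yields
$$\|Q\|_1\lesssim\tau^{a-1}=N^{p-1},\qquad\|Q\Delta_\omega^b\|_1\lesssim\tau^{-\mu}=N^{-1}.$$
Applying $Q$ to (B.7) produces $\Delta\bar\varphi$ on the left. Hence
$$\sum_{t=1}^T|(\Delta\bar\varphi)_t|\lesssim T/N+N^{p-1}(1+\mathcal D). \tag{B.8}$$

**Step 3: combination.** We have $|1-\psi(\tau\nu)|\lesssim\tau^k|1-e^{-\mathrm i\nu}|^k$. Parseval's identity, (B.6) and $2k\le a-1$ give
$$\mathbb E\|\varphi-\bar\varphi\|_2^2\lesssim\tau^{2k}(1+\mathbb E\mathcal D)\le N^{p-1}(1+\mathbb E\mathcal D).$$
Finally,
$$V(\varphi)\le4\|\bar\varphi\|_\infty\sum_{t=1}^T|(\Delta\bar\varphi)_t|+8\|\varphi-\bar\varphi\|_2^2 .$$
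Together with (B.8) and $N^{p-1}\le T/N$, this proves (4.1). ∎

### B.5 Proof of Lemma 2 for Difference Plants

The maps $G_0$ and $G_0^{-1}$ preserve boundedness and causality, so we may assume $G_0=I$. Index outputs one round earlier, so that $z=\Delta^ku$. Put $\ell=k-1$ and $x=\Delta u$, giving $z=\Delta^\ell x$.

**The test.** Divide the first $T-1$ rounds into complete episodes of length $4\ell N$, keeping $w$ constant in any remainder. In each episode, independently draw $K$ uniformly from $\{1,\dots,N\}$. In local time, let $\Delta w$ equal $v_j$ at time $\ell j$ for $1\le j\le K$, and zero otherwise.

The vectors $v_j$ cycle through $\mathbf e_1,\mathbf e_2,-\mathbf e_1,-\mathbf e_2$, continuing from one episode to the next. Thus $w$ is bounded. Its output has three properties:

- $\bar z_{\ell j}=v_j+(-1)^\ell v_{j-1}$ for $2\le j\le K$, and $\bar z_\ell=v_1$.
- $\bar z_t\in\mathbb Rv_j$ for $\ell j<t<\ell(j+1)$ and $j\le K$.
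- $\bar z_t\in\mathbb Rv_K$ for $\ell K<t\le4\ell N$.

The test times are $\ell j$ for $j\le K$, with readout $\varphi_j=\langle v_j,z_{\ell j}\rangle$. Their expected total number is $\Omega(T)$.

Fix an episode, and let $\mathcal D'$ be its contribution to $\mathcal D$. Put $E_1=0$ and
$$E_j=\max_{\ell(j-1)<t\le\ell j}|\langle v_{j-1},x_t\rangle|\qquad(2\le j\le K).$$

**Residual velocity is costly.** Suppose $K\ge2$, and set $h_t=\langle v_{K-1},u_t\rangle$. For $\ell K<t\le4\ell N$ we have $|(\Delta^kh)_t|\le\delta_t$.

Let $P$ be the polynomial of degree at most $\ell$ that interpolates $h$ at $\ell(K-1),\dots,\ell K$. Summing $k$ times gives $|h_t-P(t)|\lesssim N^{k-1}\mathcal D'$. Hence $|P(t)|\lesssim1+N^{k-1}\mathcal D'$ at all integers in $[\ell(K-1),4\ell N]$.

This interval has length $\Theta(N)$. Lagrange interpolation at $k$ of its integers, spaced $\Theta(N)$ apart, bounds $P'$ on the interval by $O(N^{-1}+N^{k-2}\mathcal D')$. Therefore
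$$E_K\lesssim N^{-1}+N^{k-2}\mathcal D'.$$
The history through time $\ell j$ has the same law for every value of $K\ge j$. It follows that
$$\mathbb E\sum_{j\le K}E_j=\sum_{j=1}^N\Pr(K\ge j)\,\mathbb E[E_j\mid K=j]\le N\,\mathbb EE_K\lesssim1+N^{k-1}\mathbb E\mathcal D'. \tag{B.9}$$

**Changing the readout creates residual velocity.** Let $3\le j\le K-1$, and put
$$s_t=\langle v_j,x_t\rangle,\qquad\Gamma_j=E_{j-1}+E_{j+1}+\sum_{\ell(j-1)<t\le\ell(j+1)}\delta_t .$$
Since $v_{j-2}=-v_j$, we have $|s_t|\le E_{j-1}$ on $(\ell(j-2),\ell(j-1)]$. For $\ell(j-1)<t<\ell j$, the reference is orthogonal to $v_j$, so $|(\Delta^\ell s)_t|\le\delta_t$. This recursion gives $|s_t|\lesssim\Gamma_j$ there. Also $|s_t|\le E_{j+1}$ on $(\ell j,\ell(j+1)]$. Consequently,
$$\varphi_j=s_{\ell j}+O(\Gamma_j),\qquad\langle v_j,z_{\ell(j+1)}\rangle=(-1)^\ell s_{\ell j}+O(\Gamma_j).$$
The vector $v_{j+1}-(-1)^\ell v_j$ is orthogonal to $\bar z_{\ell(j+1)}$. Its inner product with $z_{\ell(j+1)}$ is therefore $O(\delta_{\ell(j+1)})$, which gives $|\varphi_{j+1}-\varphi_j|\lesssim\Gamma_j$.

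Each episode has only $O(1)$ other increments, including the one to the next episode, and these are bounded. Summing (B.9) over the $O(T/N)$ episodes bounds the expected total variation of $\varphi$ by $O(T/N+N^{k-1}\mathbb E\mathcal D)$. Since $\varphi$ is bounded, the same bound holds for $\mathbb EV(\varphi)$. ∎

### B.6 Proof of Proposition 1

For the upper bound, use one policy per block of $N=\lceil T^{1/3}\rceil$ rounds. At a block boundary, the difference between the current state and the new policy's state is bounded and lies in the reachable subspace. A bounded input correction removes it in $d_x$ rounds, where $d_x$ is the state dimension. The remaining costs in the block form an oblivious convex function of the policy. Lemma 5 gives regret $\widetilde O(\sqrt{TN})+O(T/N+N)=\widetilde O(T^{2/3})$.

For the lower bound, choose a unit vector $v$ with $Gv\ne0$, and independent uniform signs $\eta_t,\sigma_t$. Set $y_t^{\rm nat}=\eta_t\mathbf e_1$ and $\bar z=G(\eta v)$. For a small constant $\kappa$, let
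$$c_t(y)=\kappa\sigma_t\langle\bar z_t,y-y_t^{\rm nat}\rangle .$$
Every learner has expected cost zero. The better of the policies $M^{[0]}=\pm v\mathbf e_1^\top$ has cost $-\kappa|\sum_t\sigma_t\|\bar z_t\|^2|$. By Khintchine's inequality and Cauchy–Schwarz, the expected regret is at least a constant times $T^{-1/2}\sum_t\mathbb E\|\bar z_t\|^2=\Omega(\sqrt T)$. ∎

## Appendix C. Supporting Lemmas

**Lemma 5 (Bandit convex optimization; Liu et al., 2025).** *Consider $n$ oblivious convex, $O(1)$-Lipschitz losses from the unit ball of $\mathbb R^d$ to $[-1,1]$. Given $n$ and $S$, there is an algorithm with one-point feedback whose expected regret against every comparator sequence with at most $S$ constant segments is $\widetilde O(d^{5/2}\sqrt{Sn})$.*

This is the switching regret guarantee of their cExO algorithm. Our static results need only $S=1$, which also follows from Theorem 1 of Lattimore (2020).
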